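# Dimension-free sensing in ∞-norm contracting loops with independent disturbances and local actuation: theory and computation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Fagiano and Novara [1] learn a sparse nonlinear controller from the records of an existing feedback loop. They leave the choice of feedback variables to the designer. Their data must fill the space of these variables, which takes a number of samples exponential in its dimension. This paper determines how many feedback variables are needed.

We consider Lipschitz single-input loops with $n$ states that contract in the $\infty$-norm. Each state has its own independent, uniformly distributed disturbance, and the actuation is local in the sense of Assumption 3. Neither the couplings nor the controller need be sparse. We prove that a finite-memory controller reproduces the whole state, to expected accuracy $\eta$ after a transient, from a number of sensors that does not depend on $n$. In the worst case this number is
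$$\exp\Big(\exp\big(\Theta(\ln^2(1/\eta))\big)\Big).$$
If the recorded loop has random actuation errors and still contracts under them, the sensors and the controller can be learned, for a prescribed horizon, from $O(\ln n)$ accurately measured samples.

## 2 Problem formulation

Throughout, $\|\cdot\|$ is the $\infty$-norm, and all Lipschitz constants refer to it. Let $Y=[-1,1]^n$, $U=[-3,3]$ and $E=[0,1]^n$. The plant is
$$y_i(t+1)=f_i(y(t),u(t),e_i(t)),\qquad i=1,\dots,n,\tag{1}$$
where $f:Y\times U\times E\to Y$ is continuous. Every state is a candidate feedback variable. The existing controller $\kappa:Y\to[-1,1]$ may use all of them. Its output is applied with an error $d$, where $|d|\le\sigma\le2$, so the closed loop map is
$$g(y,d,e)\doteq f(y,\kappa(y)+d,e).$$
We fix constants $L\ge1$, $\gamma\in(0,1)$ and an integer $r\ge0$.

**Assumption 1.** The function $\kappa$ is $L$-Lipschitz. For each $y$, the function $f$ is $L$-Lipschitz in $(u,e)$. □

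**Assumption 2.** For each $e$ and each $|d|\le\sigma$, the function $g$ is $\gamma$-Lipschitz in $y$. □

These correspond to the regularity and contraction hypotheses of [1]. The value $\sigma=0$ is allowed everywhere except in Section 3.2. The next two assumptions are additional.

**Assumption 3.** There is a set $R$ of at most $r$ indices such that, for $i\notin R$ and each fixed $(u,e_i)$, the function $f_i$ is $\gamma$-Lipschitz in $y$. □

Assumption 3 follows from Assumption 2 when the input appears in at most $r$ of the equations (1). The actuated states may then drive all the others, and the plant may be unstable in open loop. The assumption also holds, with $R=\emptyset$, when the plant contracts at rate $\gamma$ in open loop.

**Assumption 4.** The variables $e_i(t)$ are independent and uniform on $[0,1]$. □

A distribution on an interval whose density is bounded away from zero is a Lipschitz image of the uniform one. It can be absorbed into $f_i$ by enlarging $L$. Some randomness is needed: if $\kappa$ averages states that obey $y_i(t+1)=e_i(t)$, then accuracy for every disturbance sequence requires a fixed fraction of them to be measured.

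A controller *reading* a set $S\subset\{1,\dots,n\}$ is any causal rule that computes $u(t)\in U$ from the present and past values of $y_S$ and from the past inputs. It may be randomized or time-varying, but $S$ is fixed. Let $\hat y$ be the trajectory that it produces, and let $y$ obey $y(t+1)=g(y(t),0,e(t))$ with the same disturbances. As in [1], the deviation is $\xi\doteq\hat y-y$.

**Problem 1:** find a set $S$ and a controller reading $S$ such that:

1. the deviation is small in all $n$ coordinates at once;
2. the size of $S$ and the memory of the controller do not depend on $n$;
3. the set and the controller can be computed from few closed loop data, with $f$ and $\kappa$ unknown. □

## 3 Theoretical results and computation

We first show that requirements 1 and 2 can be met, and then turn to requirement 3. The last subsection contains the lower bounds.

### 3.1 Closed loop analysis

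Put $\Lambda\doteq L/(1-\gamma)$ and $\Gamma\doteq L\Lambda$. For $\varepsilon,\delta\in(0,1)$, define
$$q\doteq\Big\lceil\frac{18L\Gamma}{\varepsilon}\Big\rceil,\qquad m\doteq\Big\lceil\frac{\ln q}{\ln(1/\gamma)}\Big\rceil,\qquad B\doteq\Big\lceil\frac{2(m+1)(3q)^{(r+1)(m+1)}}{\delta}\Big\rceil,\qquad k\doteq B^{(3q^3)^m}.\tag{2}$$
None of these numbers depends on $n$. The regressor associated with $S$ is
$$z_S(t)\doteq\big(y_S(t-m),\dots,y_S(t),\,u(t-m),\dots,u(t-1)\big).$$
A tilde denotes a measured value, clipped to the known range of the variable.

**Theorem 1.** Let Assumptions 1 and 3 hold. There exist a set $S$ with $|S|\le k$, a $\Gamma$-Lipschitz function $h$ with values in $[-1,1]$, and a set $\mathcal G\subset E^m$ of Lebesgue measure at least $1-\delta$, with the following property. Every solution of (1), for any initial state and any inputs in $U$, satisfies
$$(e(t-m),\dots,e(t-1))\in\mathcal G\quad\Longrightarrow\quad|h(z_S(t))-\kappa(y(t))|\le\varepsilon .\tag{3}$$

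*Proof.* Given in the Appendix. □

The set $\mathcal G$ does not depend on the inputs. Property (3) therefore remains valid after $h$ has replaced $\kappa$, and also after $h$ has made a large error. This gives a bound for all times.

**Corollary 1.** Let Assumptions 1–4 hold. Apply any inputs for $-m\le t<0$, and apply $u(t)=h(\tilde z_S(t))$ for $t\ge0$, with arbitrary measurement errors bounded by $\varepsilon_y$. Then, for all $t\ge0$,
$$\mathbb E\|\xi(t)\|\le\gamma^t\,\mathbb E\|\xi(0)\|+\Lambda(\varepsilon+2\delta+\Gamma\varepsilon_y).$$

*Proof.* Given in the Appendix. □

Unlike the bounds in [1], this one holds in expectation, and it does not assert that the new loop is a contraction.

The closest earlier result is due to Austin [2], following Friedgut's junta theorem [3]. It says that an $\infty$-norm Lipschitz function of independent uniform variables is close in mean to a function of boundedly many of them. Related influence inequalities are known for dependent variables that form a mixing Markov field of bounded degree [4]. Here the states are dependent and the degrees are unrestricted. For fixed inputs, Austin's theorem identifies a few relevant disturbances, but these are not measured, and recovering one of them may require the whole previous state. Theorem 4(a) shows that the present values of a few states are not enough.

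The function $h$ simulates the plant for $m$ steps with fixed fictitious disturbances, and overwrites selected simulated states with their measurements. Such overwriting is familiar from synchronization [5], and the aim resembles that of determining nodes for dissipative equations [6]. For networks, sensors have been chosen by graph criteria for exact functional observability [7] and by numerical optimization [8]. We are not aware of an earlier size-independent bound for general contracting nonlinear networks that are forced at every node.

One exponential in (2) disappears when contraction is certified by a constant matrix of gains.

**Corollary 2.** In addition to Assumptions 1 and 3, suppose that for all arguments and all $i\notin R$,
$$|\kappa(y)-\kappa(y')|\le\sum_jc_j|y_j-y_j'|,\qquad|f_i(y,u,e_i)-f_i(y',u,e_i)|\le\sum_ja_{ij}|y_j-y'_j|,$$
with nonnegative constants such that $\sum_jc_j\le L$ and $\sum_ja_{ij}\le\gamma$. Then Theorem 1 holds with $k=r+(1+q^2\ln^2B)^m$. For $\delta=\varepsilon$, this is $\exp(O(\ln^2(1/\varepsilon)))$.

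*Proof.* Given in the Appendix. □

### 3.2 Learning algorithm

The data $\tilde y(t),\tilde u(t)$, $t=0,\dots,N-1$, come from one run of the existing loop $u=\kappa(y)+d$, with any initial state. All states are recorded during this run. The constants $L,\gamma,r,\sigma$ are known.

**Assumption 5.** The errors $d(t)$ are uniform on $[-\sigma,\sigma]$, with $\sigma\ge6\varepsilon$. They are independent of each other and of the disturbances. The measurement errors on $y$ and $u$ are arbitrary, but at most $1/q$, both in the data and in later operation. □

**Algorithm 1.** Sensor selection and controller learning.

1. Compute $q$ and $m$ from (2). Put $\delta_0\doteq\delta\,(\varepsilon/(12\Gamma^2))^{2m+2}$, and compute $k$ from (2) with $\delta_0$ in place of $\delta$.
2. Put $N_0\doteq\lfloor N/(2m+1)\rfloor$ and $t_b\doteq b(2m+1)-1$ for $b=1,\dots,N_0$.
3. For each set $S$ of $\min\{k,n\}$ indices, solve the linear program
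$$\begin{aligned}&\min_{a\in[-1,1]^{N_0}}\ \frac1{N_0}\sum_b\big(|\tilde u(t_b)-a_b|-\sigma-2\varepsilon\big)_+\\&\text{subject to }\ |a_b-a_c|\le\Gamma\|\tilde z_S(t_b)-\tilde z_S(t_c)\|\quad\text{for all }b,c.\end{aligned}\tag{4}$$
4. Take a set $\hat S$ with the smallest optimal value and a corresponding solution $\hat a$. Return
$$\hat h(z)\doteq\min\Big\{1,\ \min_b\big(\hat a_b+\Gamma\|z-\tilde z_{\hat S}(t_b)\|\big)\Big\}.\qquad\square$$

**Theorem 2.** Let Assumptions 1–5 hold. There is a constant $K=K(L,\gamma,r,\varepsilon,\delta)$ such that, if $\delta_1\in(0,1)$ and $N\ge K\ln(2n/\delta_1)$, the following holds with probability at least $1-\delta_1$ over the data.

In an independent run, let the existing controller act for at least $2m$ steps, and let $u(t)=\hat h(\tilde z_{\hat S}(t))$ take over at $t=0$. For each $T$, with probability at least $1-T\delta$,
$$\|\xi(t)\|\le\gamma^t\|\xi(0)\|+6\Lambda\varepsilon\qquad\text{for all }0\le t\le T.$$
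If $\sigma=2$, then also $\mathbb E\|\xi(t)\|\le\gamma^t\,\mathbb E\|\xi(0)\|+\Lambda(6\varepsilon+2\delta)$ for all $t\ge0$.

*Proof.* Given in the Appendix. □

The data no longer have to fill $Y$. They only have to explore $2m$ consecutive values of the scalar error $d$. Without exploration, imitation errors can grow exponentially in time [9], and input noise is a known remedy for smooth systems [10]. As in [1], our proof uses the fact that the noise comes close to its bounds. Influence bounds have also been used to control the effect of dimension in regression with independent covariates [11].

Algorithm 1 solves at most $n^k$ linear programs. Its cost is polynomial in $n$ for fixed $\varepsilon$ and $\delta$, but the constants are far too large for direct use.

### 3.3 Asymptotic analysis

Fix $L$, $\gamma$, $\sigma$ and $r\ge1$. Let $k^*(\eta)$ be the least integer such that every loop satisfying Assumptions 1–4, in any dimension, admits a controller that reads at most $k^*(\eta)$ states and achieves $\limsup_t\mathbb E\|\xi(t)\|\le\eta$. In this subsection the measurements are exact, the initial states are deterministic, and the designer may know $f$ and $\kappa$.

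**Theorem 3.** For each integer $\ell\ge7$ there is a loop that satisfies Assumptions 1–4, with the input entering one equation, for which every controller reading at most $2^{2^{\ell^2-1}}$ states has
$$\mathbb E\|\xi(t)\|\ge\frac1{768}\Big(\frac\gamma8\Big)^{\ell}\qquad\text{for all }t>\ell.\tag{5}$$
Together with Corollary 1, this gives
$$\frac{\ln2}{\ln^2(8/\gamma)}\le\liminf_{\eta\to0}\frac{\ln\ln k^*(\eta)}{\ln^2(1/\eta)}\le\limsup_{\eta\to0}\frac{\ln\ln k^*(\eta)}{\ln^2(1/\eta)}\le\frac3{\ln(1/\gamma)}.\tag{6}$$

*Proof.* Given in the Appendix. □

For independent variables, Austin's proof needs only $\exp(\mathrm{poly}(1/\eta))$ coordinates. By (6), the dynamic problem needs strictly more. About $\ln(1/\eta)$ past instants matter, and each of them can multiply the logarithm of the number of sensors by a power of $1/\eta$. The construction nests copies of the tribes function of Ben-Or and Linial [12], so that each level produces false alarms for the level above it.

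Finally, neither the memory of the controller nor Assumption 3 can be dropped.

**Theorem 4.** Let $\gamma\in(0,1)$. For arbitrarily large $n$ there is:

(a) a loop satisfying Assumptions 1–4 with $L=r=1$, for which every static controller $u(t)=H(y_S(t))$ with $|S|\le n^{1/3}$ has $\limsup_t\mathbb E\|\xi(t)\|\ge\gamma/1000$;

(b) a loop satisfying Assumptions 1, 2 and 4 with $L=1+128/\gamma$, for which every controller reading at most $n^{1/3}$ states has $\limsup_t\mathbb E\|\xi(t)\|\ge\gamma/1000$.

*Proof.* Given in the Appendix. □

By part (a), static controllers such as those of [1] cannot solve Problem 1 in general, although $\kappa$ itself is static.

## Appendix

We use the following form of the General Hypercontractivity Theorem [13, Chapter 10]. Give $\{1,\dots,q\}^M$ the uniform measure. Let $E_j$ average over coordinate $j$, and put $T_\rho\doteq\prod_j(\rho I+(1-\rho)E_j)$. Then
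$$\|T_\rho\varphi\|_{L^2}\le\|\varphi\|_{L^p}\qquad\text{if }1<p<2\text{ and }0\le\rho\le\sqrt{p-1}\;q^{1/2-1/p}.\tag{7}$$

The next lemma follows Austin's argument, with the heat kernel replaced by a kernel of bounded range. This makes the bound polynomial in the inverse failure probability. A dependence of that kind appears for independent sets of product graphs in [14, Theorem 2.1].

**Lemma 1.** Let $q\ge4$ be an integer, let $B\ge q$, and let $F:[0,1]^M\to\mathbb R$ be $\Gamma$-Lipschitz. There are a set $J$ of at most $B^{2q^3}$ coordinates and a function $H$ of these coordinates such that $\mathbb P(|F-H|>3\Gamma/q)\le1/B$ under the uniform measure.

*Proof.* We may take $\Gamma=1$. Divide the cube into cells of side $1/q$. Let $\bar F$ be the cell average of $F$, regarded also as a function on $\{1,\dots,q\}^M$. Then $|F-\bar F|\le1/q$.

Put $\varphi_j\doteq\bar F-E_j\bar F$ and $a_j\doteq\|\varphi_j\|_{L^1}$. We have $|\varphi_j|\le1$. The function $\varphi_j$ is the cell average of $F-E_jF$, and $|F-E_jF|\le E_j|\partial_jF|$. Since $\sum_j|\partial_jF|\le1$ almost everywhere, $\sum_ja_j\le1$.

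Let $P$ be the transition matrix of the walk on $\{1,\dots,q\}$ that moves to each existing neighbor with probability $1/4$ and otherwise stays. It is symmetric, with eigenvalues $\cos^2(\pi l/(2q))$ for $l=0,\dots,q-1$. Those with $l\ge1$ lie in $[0,\rho]$, where $\rho\doteq1-q^{-2}$. Expansion in the product eigenbasis gives $\|P^{\otimes M}\varphi\|_{L^2}\le\|T_\rho\varphi\|_{L^2}$. Put $G\doteq P^{\otimes M}\bar F$. Every coordinate moves by at most one cell, so $|G-\bar F|\le1/q$.

Let $\theta\doteq q^{-3}$ and $1/p\doteq1/2+\theta$. Then
$$\sqrt{p-1}\;q^{-\theta}\ge(1-2\theta)(1-\theta\ln q)\ge1-\theta(2+\ln q)\ge\rho,$$
so (7) applies. Let $J\doteq\{j:a_j>B^{-2q^3}\}$, and let $H$ be the average of $G$ over the coordinates outside $J$. The operators $P^{\otimes M}$ and $E_j$ commute. Hence the Efron–Stein inequality gives
$$\|G-H\|_{L^2}^2\le\sum_{j\notin J}\|P^{\otimes M}\varphi_j\|_{L^2}^2\le\sum_{j\notin J}\|\varphi_j\|_{L^p}^2\le\sum_{j\notin J}a_j^{1+2\theta}\le B^{-4}.$$
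By Chebyshev's inequality, $\mathbb P(|G-H|>1/q)\le q^2B^{-4}\le1/B$. □

We call $J$ a *junta* of $F$.

*Proof of Theorem 1.*

**Step 1: a finite window.** A *node* is a pair $(i,s)$ with $i\notin R$ and $1\le s\le m$. Its disturbance is $\omega_{i,s}\doteq e_i(t-m+s-1)$. Let $v$ collect $y_R(t-m),\dots,y_R(t)$ and the inputs $u_s\doteq u(t-m+s)$ for $0\le s<m$. We treat $v$ as a free parameter in its box $V$. Choose a $1/q$-net $V_0\subset V$ with $|V_0|\le(3q)^{(r+1)(m+1)}$.

Define $X_s(v,\omega)\in Y$ for $0\le s\le m$ as follows. Its coordinates in $R$ are copied from $v$. For $i\notin R$,
$$X_{i,0}=0,\qquad X_{i,s}=f_i(X_{s-1},u_{s-1},\omega_{i,s}).\tag{8}$$
Put $\Psi\doteq\kappa(X_m)$. Since $\gamma\Lambda+L=\Lambda$, induction shows that $X_s$ is $\Lambda$-Lipschitz in $(v,\omega)$. Thus $\Psi$ and all the $X_{i,s}$ are $\Gamma$-Lipschitz. If $v$ and $\omega$ are taken from a solution of (1), Assumption 3 gives
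$$\|y(t-m+s)-X_s(v,\omega)\|\le\gamma^s.\tag{9}$$

**Step 2: choice of the nodes.** Put $B_{m+1}\doteq B$ and $B_s\doteq B_{s+1}^{3q^3}$. We construct families $\mathcal F_{m+1},\dots,\mathcal F_1$ of functions of $\omega$. Each member of $\mathcal F_s$ receives a junta from Lemma 1 with parameter $B_s$.

Start with $\mathcal F_{m+1}\doteq\{\Psi(v,\cdot):v\in V_0\}$. For $s=m,\dots,1$, let $A_s$ be the set of nodes $(i,s)$ that belong to the junta of a member of some $\mathcal F_{s'}$ with $s'>s$. Put
$$\mathcal F_s\doteq\{X_{i,s}(v,\cdot):(i,s)\in A_s,\ v\in V_0\}.$$
The function $X_{i,s}$ depends only on $\omega_{i,s}$ and on nodes at earlier times, and we apply the lemma in those variables only. Consequently every junta is contained in $A\doteq\bigcup_sA_s$.

We claim that
$$2(m+1)|\mathcal F_s|\le\delta B_s.\tag{10}$$
For $s=m+1$ this follows from (2). Suppose that it holds for all indices above $s$. The juntas of those families then contain at most $B_{s+1}^{2q^3+1}$ nodes in total. Hence
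$$2(m+1)|\mathcal F_s|\le\delta B\,B_{s+1}^{2q^3+1}\le\delta B_s,$$
which proves (10). The same count gives $|A|\le B_2^{2q^3+1}$. Let $S$ consist of $R$ and of the indices $i$ that occur in $A$. Then $|S|\le r+|A|\le B_1=k$.

**Step 3: fixing the other disturbances.** Let $\omega$ and $\bar\omega$ be independent and uniform. Let $\omega'$ equal $\omega$ on $A$ and $\bar\omega$ elsewhere. Both $\omega$ and $\omega'$ are uniform, and they agree on every junta. Thus, for $F\in\mathcal F_s$,
$$\mathbb P\big(|F(\omega)-F(\omega')|>6\Gamma/q\big)\le2/B_s.$$
By (10), the union of all these events has probability at most $\delta$. By Fubini's theorem, we can fix $\bar\omega$ so that the set of $\omega$ avoiding all of them has measure at least $1-\delta$. This defines $\mathcal G$.

Passing from $V_0$ to $V$ costs $2\Gamma/q$. So on $\mathcal G$, for every $v\in V$ and every $(i,s)\in A$,
$$|\Psi(v,\omega)-\Psi(v,\omega')|\le8\Gamma/q,\qquad|X_{i,s}(v,\omega)-X_{i,s}(v,\omega')|\le8\Gamma/q.\tag{11}$$

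**Step 4: the controller.** Given $v\in V$ and $x\in[-1,1]^A$, run (8) with the disturbances $\bar\omega$, but assign the value $x_{i,s}$ to each node $(i,s)\in A$. Let $h(v,x)$ be the value of $\kappa$ at the final state. The induction of Step 1 shows that $h$ is $\Gamma$-Lipschitz. Assumption 3 also gives
$$|h(v,x)-h(v,x')|\le L\max_{(i,s)\in A}\gamma^{m-s}|x_{i,s}-x'_{i,s}|.\tag{12}$$

Take a solution of (1) whose disturbances lie in $\mathcal G$. Put $x_{i,s}\doteq y_i(t-m+s)$, so that $(v,x)$ is a subvector of $z_S(t)$. Put $x'_{i,s}\doteq X_{i,s}(v,\omega')$. With the values $x'$, the simulation reproduces $X(v,\omega')$ exactly, so $h(v,x')=\Psi(v,\omega')$.

By (9), (11) and $\gamma^m\le1/q$, the maximum in (12) is at most $9\Gamma/q$. Therefore
$$\begin{aligned}|h(v,x)-\kappa(y(t))|&\le|h(v,x)-h(v,x')|+|\Psi(v,\omega')-\Psi(v,\omega)|+|\Psi(v,\omega)-\kappa(y(t))|\\&\le(9L\Gamma+8\Gamma+L)/q\le\varepsilon.\qquad\square\end{aligned}$$

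*Proof of Corollary 1.* Adding and subtracting $g(\hat y(t),0,e(t))$ gives
$$\|\xi(t+1)\|\le\gamma\|\xi(t)\|+L\,|u(t)-\kappa(\hat y(t))|.\tag{13}$$
The last absolute value never exceeds 2. By Theorem 1, it is at most $\varepsilon+\Gamma\varepsilon_y$ with probability at least $1-\delta$. Take expectations and sum the geometric series. □

*Proof of Corollary 2.* Let $F$ be $\Psi(v,\cdot)$ or $X_{i,s}(v,\cdot)$. By induction in (8),
$$|F(\omega)-F(\omega')|\le\sum_\nu w_\nu|\omega_\nu-\omega'_\nu|,\qquad\sum_\nu w_\nu\le\Gamma,$$
with nonnegative weights that do not depend on $v$. Put $b\doteq\ln B$, and use the junta $J\doteq\{\nu:w_\nu>\Gamma/(qb)^2\}$. It has at most $q^2b^2$ elements, and $\sum_{\nu\notin J}w_\nu^2\le\Gamma^2/(qb)^2$. McDiarmid's inequality, conditionally on $\omega_J$, gives
$$\mathbb P\big(|F-\mathbb E[F\mid\omega_J]|>3\Gamma/q\big)\le2\exp(-18b^2).$$

Since $J$ does not depend on $v$, Step 2 now yields $1+|A|\le(1+q^2b^2)^m$. This is at most $\exp(2b^2)$, because $b\ge(m+1)\ln(3q)$. The total failure probability in Step 3 is at most
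$$4|V_0|\exp(2b^2-18b^2)\le\delta\exp(b-16b^2)\le\delta.$$
The rest of the proof is unchanged. □

*Proof of Theorem 2.*

**Step 1: independent blocks.** For $\mathbf d\in[-\sigma,\sigma]^{2m}$ and $\mathbf e\in E^{2m}$, run the existing loop for $2m$ steps from the zero state. Denote its final state by $y^\circ$ and its final regressor by $z_S^\circ$. For any $\Gamma$-Lipschitz $h$ with values in $[-1,1]$, put
$$\Delta_{S,h}(\mathbf d,\mathbf e)\doteq h(z^\circ_S)-\kappa(y^\circ).$$
As functions of $\mathbf d$, the states are $\Lambda$-Lipschitz and the inputs are $(\Gamma+1)$-Lipschitz. Hence $\Delta_{S,h}$ is $3\Gamma^2$-Lipschitz in $\mathbf d$.

Consider any solution of (1) whose errors $u-\kappa(y)$ and disturbances, over the $2m$ steps before $t$, equal $\mathbf d$ and $\mathbf e$. By Assumption 2, its states on $[t-m,t]$ are within $\gamma^m\le1/q$ of those of the run from zero. Thus $\|\tilde z_S(t)-z_S^\circ\|\le2L/q$, and
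$$|h(\tilde z_S(t))-\kappa(y(t))-\Delta_{S,h}(\mathbf d,\mathbf e)|\le3L\Gamma/q\le\varepsilon/6.\tag{14}$$

Let $\mathbf d_b,\mathbf e_b$ be the errors and disturbances over the $2m$ steps before $t_b$. By (14), the residual $\tilde u(t_b)-h(\tilde z_S(t_b))$ is within $\varepsilon/4$ of $d(t_b)-\Delta_{S,h}(\mathbf d_b,\mathbf e_b)$. The triples $(\mathbf d_b,\mathbf e_b,d(t_b))$ are independent and identically distributed.

**Step 2: a union bound.** By the Arzelà–Ascoli theorem, the functions $h$ above have a finite $\varepsilon/4$-net in the uniform norm. Its size is bounded by a constant $C_0$ independent of $n$. For each $S$ considered by the algorithm and each $h$ in the net, define the event
$$\mathcal E_{S,h}\doteq\{|d(t_b)-\Delta_{S,h}(\mathbf d_b,\mathbf e_b)|\ge\sigma+3\varepsilon\}.$$
Apply Theorem 1 with $\delta_0$, and let $\mathcal E_0$ be the event that the last $m$ entries of $\mathbf e_b$ are not in $\mathcal G$.

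By Hoeffding's inequality, all these events have empirical frequencies within $\delta_0$ of their probabilities, except with probability at most $2(C_0n^k+1)\exp(-2N_0\delta_0^2)$. This is at most $\delta_1$ for a suitable $K$. Assume from now on that the frequencies are this accurate.

The controller of Theorem 1, with its sensor set enlarged if necessary, is feasible in (4). Its loss is zero outside $\mathcal E_0$ and never exceeds 2. So the smallest optimal value is at most $4\delta_0$.

The function $\hat h$ is $\Gamma$-Lipschitz and interpolates $\hat a$. Choose $h'$ in the net within $\varepsilon/4$ of it. On $\mathcal E_{\hat S,h'}$, the loss of $\hat h$ is at least $\varepsilon/2$. Thus, for a fresh block,
$$\mathbb P(\mathcal E_{\hat S,h'})\le\delta_0+8\delta_0/\varepsilon\le9\delta_0/\varepsilon.$$

**Step 3: uniformity in the errors.** Call $\mathbf e$ *bad* if $|\Delta_{\hat S,h'}(\mathbf d,\mathbf e)|>5\varepsilon$ for some $\mathbf d$. In that case $|\Delta_{\hat S,h'}|\ge4\varepsilon$ within distance $\varepsilon/(3\Gamma^2)$ of this $\mathbf d$. That neighborhood has probability at least $(\varepsilon/(12\Gamma^2))^{2m}$.

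Whenever $|\Delta_{\hat S,h'}|\ge4\varepsilon$, the independent variable $d(t_b)$ produces $\mathcal E_{\hat S,h'}$ with probability at least $\varepsilon/(2\sigma)\ge\varepsilon/4$. Hence
$$\mathbb P(\mathbf e\text{ is bad})\le36\,\delta_0\,\varepsilon^{-2}(12\Gamma^2/\varepsilon)^{2m}\le\delta.$$

In the new run, suppose that the last $2m$ disturbances are not bad and that the last $2m$ input errors are at most $\sigma$ in magnitude. Then (14) gives
$$|u(t)-\kappa(\hat y(t))|\le5\varepsilon+\varepsilon/6+\varepsilon/4\le6\varepsilon\le\sigma.$$
Induction on $t$, a union bound and (13) prove the first claim. If $\sigma=2$, the condition on the past input errors always holds. Each input error then has expected magnitude at most $6\varepsilon+2\delta$, and (13) proves the second claim. □

*Proof of Theorem 3.*

**Step 1: a random tree.** Put $\alpha\doteq2^{-\ell}/12$ and $w_j\doteq2^{\ell j}$ for $0\le j\le\ell$. Put
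$$\tau_1\doteq\ell+1,\qquad\tau_j\doteq w_{j-1}/2\ \ (j\ge2),\qquad M_j\doteq2^{w_j-\tau_j}.$$
Take a tree with root $o$ at level 0 and leaves at level $\ell$, in which each vertex at level $j-1$ has $M_j$ children.

Let $\operatorname{sat}$ denote projection onto $[0,1]$, and let $\beta(e)\doteq\operatorname{sat}(1+(e-\frac12)/\alpha)$. Each vertex $v$ at level $j\ge1$ carries $w_j$ variables $\beta_{v,l}=\beta(e_{v,l})$, where all the $e_{v,l}$ are independent and uniform. Each $\beta_{v,l}$ equals 1 with probability $\frac12$ and is positive with probability $\frac12+\alpha$.

Set $D_v=0$ at the leaves, and define upwards
$$X_{v,l}\doteq\max\{\beta_{v,l},\,2D_v-1\},\tag{15}$$
$$\Phi_v\doteq\min\Big\{\min_lX_{v,l},\ (1-2D_v)_+\Big\},\qquad D_v\doteq\max_{c\text{ child of }v}\Phi_c.\tag{16}$$
The variable $D_v$ is independent of the $\beta_{v,l}$. The definitions give three facts:

- If $\Phi_v>0$, then all the $\beta_{v,l}$ are positive.
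- We have $\Phi_v=1$ exactly when $D_v=0$ and all the $\beta_{v,l}$ equal 1.
- All the $X_{v,l}$ equal 1 both when $\Phi_v=1$ (a true alarm) and when $D_v=1$ (a false alarm).

Let $v$ be at level $j-1$. By the first fact,
$$\mathbb P(D_v>0)\le M_j(\tfrac12+\alpha)^{w_j}\le2^{-\tau_j+3\alpha w_j}=2^{-\tau_j+w_{j-1}/4}\le2^{-\ell}.\tag{17}$$
Let $N_v$ count the children with $\Phi_c=1$. It is binomial, with mean $2^{-\tau_j}\,\mathbb P(D_c=0)\in[2^{-\tau_j-1},2^{-\ell}]$. Hence
$$\mathbb P(D_v=1)=\mathbb P(N_v\ge1)\ge(1-2^{-\ell})\,\mathbb EN_v\ge2^{-\tau_j-2}.\tag{18}$$
If $j<\ell$, let $N'_v$ count the children with $D_c=1$. It is also binomial. By (18) and $\ell\ge7$,
$$\mathbb EN_v'\ge M_j2^{-\tau_{j+1}-2}=2^{w_j/2-\tau_j-2}\ge2^{2\ell}.\tag{19}$$

**Step 2: true alarms are hidden among false ones.** Fix a set $W$ of at most $2^{w_\ell/2}$ leaves. Let $O_v$ collect the variables $X_{c,l}$ of all strict descendants $c$ of $v$, except the leaves outside $W$. For a vertex that is not a leaf, let $\theta_v$ be the total variation distance between the laws of $O_v$ given $D_v=0$ and given $D_v=1$. For a leaf, put $\theta_v=1$ if $v\in W$ and $\theta_v=0$ otherwise. We claim that, for $v$ at level $j-1$,
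$$\theta_v\le\frac1{M_j}\sum_{c\text{ child of }v}\theta_c+3\cdot2^{-\ell}.\tag{20}$$

By (17), $\mathbb P(\cdot\mid D_v=0)$ is within $2^{-\ell}$ of $\mathbb P$ in total variation.

Let $Q$ be the uniform mixture, over the children $c$, of the measures $\mathbb P(\cdot\mid\Phi_c=1)$. Its density with respect to $\mathbb P$ is $N_v/\mathbb EN_v$. By (18), $Q\ge(1-2^{-\ell})\,\mathbb P(\cdot\mid D_v=1)$. So $Q$ is within $2^{-\ell}$ of $\mathbb P(\cdot\mid D_v=1)$.

It remains to compare the laws of $O_v$ under $Q$ and under $\mathbb P$. If the children are leaves, conditioning on $\Phi_c=1$ with $c\notin W$ does not change the law of $O_v$, and (20) follows.

Otherwise, let $Q'$ be the uniform mixture of the measures $\mathbb P(\cdot\mid D_c=1)$. Its density is $N'_v/\mathbb EN'_v$. By (19), its distance from $\mathbb P$ is at most $\frac12(\mathbb EN_v')^{-1/2}\le2^{-\ell}$.

Now compare the terms of $Q$ and $Q'$ that belong to the same child $c$. In both, all the $X_{c,l}$ equal 1, and the subtrees of the other children are unconditioned and independent of $O_c$. In the first term, $O_c$ has its law given $D_c=0$. In the second, it has its law given $D_c=1$. The two laws of $O_v$ are therefore at distance $\theta_c$. Averaging over $c$ proves (20).

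There are at least $M_\ell\ge4\cdot2^{w_\ell/2}$ leaves. Iterating (20) gives $\theta_o\le\frac14+3\ell\,2^{-\ell}\le\frac12$. Let $\hat D$ be any function of $O_o$ and of randomness independent of the tree. Since $|\hat D|+|\hat D-1|\ge1$, (17) and (18) give
$$\mathbb E|\hat D-D_o|\ge(1-\theta_o)\min\{\mathbb P(D_o=0),\mathbb P(D_o=1)\}\ge2^{-\ell-4}.\tag{21}$$

**Step 3: the loop.** Put $a_j\doteq\alpha(\gamma/2)^{\ell-j}$. The states are $y_0$ and the variables $y_{v,l,s}$, where $v$ is at a level $j\ge1$, $1\le l\le w_j$ and $0\le s<j$.

For $v$ at level $j\ge0$, define $D_v(y)$ by the recursion (16) alone. For each descendant $c$ at a level $i>j$, use the value
$$X_{c,l}=\operatorname{sat}\Big(\frac{y_{c,l,i-j-1}}{a_i\gamma^{i-j-1}}\Big).$$
For $j<\ell$, the Lipschitz constant of $D_v(y)$ is at most $\max_{i>j}(2/\gamma)^{i-j-1}/a_i=1/a_{j+1}$. Let $\kappa(y)\doteq a_0D_o(y)$. With a superscript $+$ denoting the next value, let
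$$y_{v,l,0}^+=a_j\max\{\beta(e_{v,l}),\,2D_v(y)-1\},\qquad y^+_{v,l,s}=\gamma\,y_{v,l,s-1},\qquad y_0^+=\frac{u-\kappa(y)}4.$$
We have $2a_j/a_{j+1}=\gamma$ and $a_j\le\alpha$, and in closed loop $y_0^+=d/4$. Thus Assumptions 1–3 hold with $L=1$, $R=\{0\}$ and $\sigma=2$.

For $t\ge\ell$, form copy number $t$ of the random tree from the disturbances $e_{v,l}(t-j)$, where $j$ is the level of $v$. Different copies use disjoint disturbances. Induction from the leaves gives
$$y_{v,l,s}(t-j+1+s)=a_j\gamma^sX^{(t)}_{v,l},\qquad\kappa(y(t))=a_0D_o^{(t)},$$
for any inputs.

Let $W$ be the set of leaves that have a measured state. The values of $y_0$ up to time $t$ are determined by earlier inputs and by variables independent of copy $t$. By induction on time, $u(t)$ is therefore a function of $O_o^{(t)}$ and of such variables. By (21),
$$\mathbb E\|\xi(t+1)\|\ge\tfrac14\,\mathbb E|u(t)-a_0D_o^{(t)}|\ge a_02^{-\ell-6}=\tfrac1{768}(\gamma/8)^\ell.$$
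This proves (5).

For the lower bound in (6), take the largest $\ell$ for which the right side of (5) exceeds $\eta$. For the upper bound, apply Corollary 1 after $m$ initial steps, with $\varepsilon=\delta=\eta/(3\Lambda)$, and note that $\ln\ln k=m\ln(3q^3)+\ln\ln B$. □

*Proof of Theorem 4.* Let $w$ be a large integer and put $M\doteq w^22^w$. Both loops contain the states
$$x_{b,l}^+=e_{b,l},\qquad y_b^+=\gamma\min\{W_b,\zeta\},\qquad W_b\doteq\min_{1\le l\le w}x_{b,l},\qquad b=1,\dots,M,$$
where the signal $\zeta$ is specified below and lies in $[\frac14,\frac12]$ for $t\ge1$. In both loops, $n=2^{w+o(w)}$.

Call an instant $t\ge1$ *regular* if $\max_bW_b(t)\ge\frac12$ and if $W_b(t)\le\frac14$ for every measured $y_b$. At a regular instant, $\max_by_b^+=\gamma\zeta$, while each measured $y_b^+$ equals $\gamma W_b$. An instant fails to be regular with probability at most $\exp(-w^2)+n^{1/3}(3/4)^w$, which is exponentially small in $w$. Write $d(t)\doteq u(t)-\kappa(\hat y(t))$.

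**(a)** Add the states $x_0^+=(1+e_*)/4$ and $y_0^+=(u-\kappa(y))/8+e_0/2$. Let $\zeta\doteq x_0$ and $\kappa(y)\doteq\max_{1\le b\le M}y_b$. Assumptions 1–3 hold with $L=r=1$.

Let $u'(t)$ be the output of the static controller when $\hat y_0(t)$ is replaced by its residue modulo $\frac12$. This residue is uniform on $[0,\frac12)$ and is independent of all disturbances other than $e_0(t-1)$. It differs from $\hat y_0(t)$ with probability at most $\frac14\mathbb E|d(t-1)|$. Hence $\mathbb E|u(t)-u'(t)|\le\frac32\mathbb E|d(t-1)|$.

Given that $t-1$ is regular, $u'(t)$ is independent of $\kappa(\hat y(t))=\gamma x_0(t-1)$, which is uniform on an interval of length $\gamma/4$. For large $w$ this gives $\mathbb E|u'(t)-\kappa(\hat y(t))|\ge\gamma/32$. Therefore
$$\mathbb E|d(t)|+\tfrac32\,\mathbb E|d(t-1)|\ge\gamma/32.$$
Since $\|\xi(t+1)\|\ge|d(t)|/8$, we obtain $\limsup_t\mathbb E\|\xi(t)\|\ge\gamma/640$.

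**(b)** Add instead $M$ states $\nu_i^+=e'_i$, with mean $\bar\nu$. Let $Z$ be a triangular wave with slopes $\pm1$ and range $[-1,1]$. Put
$$\kappa(y)\doteq Z\Big(128\big(\gamma^{-1}\max_by_b-\tfrac38\big)+\bar\nu\Big),\qquad\zeta\doteq\frac38+\frac{u-\kappa(y)}{32}.$$
In closed loop, $\zeta$ does not depend on $y$. So Assumptions 1 and 2 hold with $L=1+128/\gamma$. At a regular instant $s$,
$$d(s+1)=u(s+1)-Z\big(4d(s)+\bar\nu(s+1)\big).$$

Fix $t>2w$ and an unmeasured state $\nu_i$. For large $w$, all the instants $t-2w,\dots,t$ are regular with probability at least $\frac12$. On this event, condition on all randomness except $\nu_i(t-2w)$. The measurements up to time $t$ are then fixed, and so are the inputs. Hence $d(t)$ is obtained from $\nu_i(t-2w)/(4M)$ by applying $2w+1$ fixed maps of the form $x\mapsto c-Z(4x+c')$.

We follow the argument of Lasota and Yorke [15]. Let $\mathsf V$ denote the variation of a function on the line. Each of these maps is affine, with slope $\pm4$, on consecutive intervals $I$ of length $\frac12$. It therefore sends a density $p$ to a density $p'$ with
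$$\mathsf V(p')\le\frac14\sum_I\mathsf V(p\mathbf 1_I)\le\frac14\sum_I\Big(2\,\mathsf V_I(p)+4\int_Ip\Big)\le\frac12\,\mathsf V(p)+1.$$
The initial density has variation $8M$. So the conditional density of $d(t)$ has variation at most $2+8M\,2^{-2w-1}\le3$, and is bounded by $\frac32$. It follows that $|d(t)|\ge\frac16$ with conditional probability at least $\frac12$.

Since $t$ is regular, the values of $\max_by_b(t+1)$ in the two loops differ by $\gamma|d(t)|/32$. Thus $\mathbb E\|\xi(t+1)\|\ge\gamma/768$. □
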